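# THE CRITICAL HÖLDER EXPONENT OF WELL-POSEDNESS FOR PERTURBED MONOTONE VARIATIONAL INEQUALITIES IN HILBERT AND LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well-posed a monotone variational inequality can be made by an arbitrarily small constant perturbation of its operator. Let the space be $q$-uniformly convex, the feasible set bounded, closed and convex, and the operator monotone and hemicontinuous. We prove that for a dense set of perturbations the solution is unique and Hölder stable with every exponent below $1/(2q-1)$, and the $\epsilon$-solutions have diameter $O(\epsilon^{\beta})$ for every $\beta<1/(2q)$. Neither threshold can be raised in a reflexive space containing $\ell_q^n$ uniformly. Thus in an infinite-dimensional Hilbert space the critical exponents are $1/3$ and $1/4$, whereas convex optimization problems admit $1$ and $1/2$. For a vector variational inequality, one perturbation serves any countable family of scalarizations.

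*Mathematics Subject Classification*: 49J40, 49K40, 47H05, 46B20.

*Key words and phrases*: Monotone variational inequality, Vector variational inequality, Hölder well-posedness, Variational principle, Tournament.

## 1. INTRODUCTION

A variational problem is well-posed when its approximate solutions, and those of nearby problems, are forced to approach its solution. The notion goes back to Tykhonov [21]; see [4] for the scalar theory. Lignola and Morgan [11] studied it for variational inequalities, and Fang and Huang [7] treated the vector case. In [7], parametric well-posedness is characterized by solvability together with the condition $\operatorname{diam}T(\delta,\epsilon)\to0$, where $T(\delta,\epsilon)$ consists of the $\epsilon$-solutions of the problems whose parameter is within $\delta$ of the given one. It is also shown there that, under suitable assumptions, an optimization problem and its variational inequality are well-posed together.

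Since a given problem may be ill-posed, one asks what can be achieved by a small linear perturbation of the objective, or a small constant perturbation of the operator. Qualitatively, optimization problems and monotone variational inequalities behave alike. In reflexive spaces most such perturbations are well-posed, by the theorems of Stegall [20] and Kenderov [10]; see also [17], and [18] for the density of pointwise well-posed vector problems.

Rates are known in two cases. In finite dimensions, Mignot's theorem [14] gives Lipschitz stability for almost every perturbation. For convex optimization, the results of Fabian [6] and of Borwein and Preiss [1] give a dense set of perturbations with Lipschitz stability in Hilbert spaces, and with Hölder exponent $1/(q-1)$ in $q$-uniformly convex spaces. The first case relies on Lebesgue measure and the second on an objective function. To our knowledge, no rate was known for general monotone operators in infinite dimensions.

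In this paper we find the critical exponent, and it differs from that of optimization. In Section 3 we show that in a $q$-uniformly convex space every bounded monotone mapping on a ball of the dual is pointwise Hölder on a dense set, with every exponent below $1/(2q-1)$. At any one prescribed scale, the exponent $1/(2q-1)$ itself is reached, with a constant independent of the dimension. We deduce estimates of $\operatorname{diam}T(\delta,\epsilon)$ for monotone Stampacchia and Minty problems on bounded sets, including scalarizations of vector problems.

In Section 4 we show that the exponent is optimal in every reflexive space containing $\ell_q^n$ uniformly. In $\ell_2$ the extremal operator is a cubic polynomial. This determines the critical exponent of every infinite-dimensional UMD space and superreflexive Banach lattice, in particular of $L^s$ for $1<s<\infty$. Whether the critical exponent itself can be attained at all scales simultaneously is left open.

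## 2. PRELIMINARIES AND NOTATIONS

In what follows $X$ is a real reflexive Banach space, $K\subset X$ is nonempty, closed and convex, and $(P,d)$ is a metric space. We write $B(x,r)$ for closed balls. The real Banach space $Y$ is ordered by a pointed closed convex cone $C$, and $e\in\operatorname{int}C$ is fixed. Put
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
The number $q$ lies in $[2,\infty)$, $q'$ is its conjugate exponent, and
$$\alpha=\frac1{2q-1},\qquad\text{so that}\qquad \frac{\alpha}{1+\alpha}=\frac1{2q}.$$

Given $A:P\times K\to L(X,Y)$ and $b\in X^*$, the perturbed Stampacchia and Minty problems ask for $u\in K$ such that
$$\mathrm{VVI}(p,b)\qquad \langle A(p,u),u-v\rangle-\langle b,u-v\rangle e\notin\operatorname{int}C,\quad\forall v\in K,$$
$$\mathrm{MVVI}(p,b)\qquad \langle A(p,v),u-v\rangle-\langle b,u-v\rangle e\notin\operatorname{int}C,\quad\forall v\in K.$$
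For $\lambda\in\Lambda$, let $S_{p,\lambda}(b)$ be the set of all $u\in K$ solving the scalarized problem
$$\langle\lambda A(p,u)-b,u-v\rangle\le0,\quad\forall v\in K.$$
By separation, the solution set of $\mathrm{VVI}(p,b)$ is $\bigcup_{\lambda\in\Lambda}S_{p,\lambda}(b)$. The *scalar case* is $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$.

**Definition 2.1.** A mapping $A:K\to L(X,Y)$ is *$C$-monotone* if $\langle Au-Av,u-v\rangle\in C$ for all $u,v\in K$. It is *hemicontinuous* if $t\mapsto\langle A(u+t(v-u)),v-u\rangle$ is continuous at $0_+$ for all $u,v\in K$.

**Definition 2.2.** A set-valued mapping $M$ from a subset of $X^*$ to $X$ is *monotone* if $\langle z-z',x-x'\rangle\ge0$ whenever $x\in M(z)$ and $x'\in M(z')$.

**Definition 2.3.** The space $X$ is *$q$-uniformly convex* if its modulus of convexity is at least $ct^q$ for some $c>0$. It *contains $\ell_q^n$ uniformly* if for each $n$ there is a linear map $U:\ell_q^n\to X$ with $\|\xi\|_q\le\|U\xi\|\le2\|\xi\|_q$.

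An infinite-dimensional space $L^s$, $1<s<\infty$, has both properties with $q=\max\{2,s\}$.

**Definition 2.4.** A set $Q\subset P$ has *upper box dimension at most $\nu$* if it contains finite $2^{-j}$-nets $N_j$ with $\limsup_j j^{-1}\log_2|N_j|\le\nu$.

We shall use two classical results.

**Lemma 2.1.** See [22]. *Let $X$ be $q$-uniformly convex and $\varphi=\|\cdot\|^q/q$. There is $\kappa\in(0,1]$ such that for all $x,y\in X$ and $V\in\partial\varphi(x)$,*
$$\|V\|=\|x\|^{q-1},\qquad\varphi(y)\ge\varphi(x)+\langle V,y-x\rangle+\kappa\|y-x\|^q.$$

**Lemma 2.2.** See [2, 8]. *Let $A:K\to X^*$ be monotone and hemicontinuous. If $K$ is bounded, there is $u\in K$ with $\langle Au,u-v\rangle\le0$ for all $v\in K$. If $K=X$ and $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $A$ is onto.*

## 3. HÖLDER WELL-POSEDNESS FOR VECTOR VARIATIONAL INEQUALITIES

In this section $X$ is $q$-uniformly convex, and $c_0=2(16/\kappa^2)^\alpha$. We first study the oscillation of monotone mappings.

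The proof of the next theorem is a quantitative form of an idea familiar from Kenderov's work on generic continuity. One moves in a direction which norms the current value of the mapping. Every large oscillation met on the way then increases the norm of that value.

**Theorem 3.1.** *Let $M$ be a monotone mapping with nonempty values from a ball $B(z_0,\rho)\subset X^*$ to $X$, whose range has diameter at most $D$. For every $r\in(0,\rho]$ there is a ball $B(z,r)\subset B(z_0,\rho)$ such that*
$$\operatorname{diam}M(B(z,r))\le c_0D\,(r/\rho)^\alpha .$$

*Proof.* The case $D=0$ is trivial. After translations and dilations we may assume that $z_0=0$, $\rho=D=1$ and $x_0:=0\in M(0)$. All values of $M$ then lie in the unit ball.

Put $s=(16r/\kappa^2)^\alpha$. We need a ball of radius $r$ whose image has diameter at most $2s$, so we may assume $s\le1$. Put $h=\kappa s^q/8$. Then
$$r/h=\tfrac{\kappa}{2}s^{q-1},\qquad r\le h\le\tfrac18 .$$

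Suppose that we have $x_k\in M(z_k)$ with
$$\varphi(x_k)\ge4hk,\qquad\|z_k\|\le2hk, \tag{1}$$
as is the case for $k=0$. Since $\varphi(x_k)\le1/2$, we have $hk\le1/8$. Choose $V\in\partial\varphi(x_k)$. As $\|V\|\le1$, the ball $B(z_k+hV,r)$ lies in $B(0,1)$. If $M$ maps it into $B(x_k,s)$, we are done.

Otherwise there are $z_{k+1}\in B(z_k+hV,r)$ and $x_{k+1}\in M(z_{k+1})$ such that $y=x_{k+1}-x_k$ has norm greater than $s$. Monotonicity gives $h\langle V,y\rangle+r\|y\|\ge0$, and so
$$\langle V,y\rangle\ge-\tfrac\kappa2s^{q-1}\|y\|\ge-\tfrac\kappa2\|y\|^q .$$
By Lemma 2.1,
$$\varphi(x_{k+1})-\varphi(x_k)\ge\tfrac\kappa2\|y\|^q\ge4h .$$
Also $\|z_{k+1}-z_k\|\le2h$. Hence (1) holds for $k+1$. Since (1) forces $k\le1/(8h)$, the process stops. ■

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 there is $b\in B(z_0,\rho/2)$ such that*
$$\operatorname{diam}M(B(b,r))\le2D\,(r/\rho)^\alpha\,(4c_0)^{\sqrt{\log_2(\rho/r)}},\qquad0<r\le\rho/2. \tag{2}$$
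*Consequently, for all $b$ in a dense subset of $B(z_0,\rho)$, we have $\operatorname{diam}M(B(b,r))=O(r^\gamma)$ as $r\to0$ for every $\gamma<\alpha$.*

*Proof.* Let $r_k=2^{-k^2}\rho$ and $B_0=B(z_0,\rho)$. Given a ball $B_k$ of radius $r_k$, apply Theorem 3.1 to the concentric ball of half that radius. This half ball contains a ball $B_{k+1}$ of radius $r_{k+1}$ with
$$\operatorname{diam}M(B_{k+1})\le2c_0(r_{k+1}/r_k)^\alpha\operatorname{diam}M(B_k).$$
Thus $\operatorname{diam}M(B_k)\le D(2c_0)^k2^{-\alpha k^2}$.

Let $b$ be the common point of the balls $B_k$. Then $B(b,r_k/2)\subset B_k$. If $r_{k+1}/2<r\le r_k/2$, we have
$$k^2\le\log_2(\rho/r),\qquad 2^{-k^2}\le2^{2k+2}r/\rho .$$
Since $2\alpha\le1$, (2) follows. For the last assertion, apply (2) to each ball contained in $B(z_0,\rho)$. ■

We now turn to variational inequalities. For the rest of the section we assume:

**(H)** *$K$ is bounded, each $A(p,\cdot)$ is $C$-monotone and hemicontinuous, and $\|A(p,v)-A(p',v)\|\le L\,d(p,p')$ for all $p,p'\in P$ and $v\in K$.*

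By Lemma 2.2, the sets $S_{p,\lambda}(b)$ are nonempty. Adding the inequalities satisfied by two solutions shows that $S_{p,\lambda}$ is a monotone mapping from $X^*$ to $K$. We fix a selection $m_{p,\lambda}$ of it.

Following [7], but letting $b$ vary along with $p$, we consider for $\delta,\epsilon\ge0$ the sets
$$T^S_{p,\lambda}(b;\delta,\epsilon)=\bigcup\{u\in K:\langle\lambda A(p',u)-b',u-v\rangle\le\epsilon,\ \forall v\in K\},$$
$$T^M_{p,\lambda}(b;\delta,\epsilon)=\bigcup\{u\in K:\langle\lambda A(p',v)-b',u-v\rangle\le\epsilon,\ \forall v\in K\},$$
where both unions are over $p'\in B(p,\delta)$ and $b'\in B(b,\delta)$. By monotonicity,
$$\emptyset\ne S_{p,\lambda}(b)\subset T^S_{p,\lambda}(b;\delta,\epsilon)\subset T^M_{p,\lambda}(b;\delta,\epsilon).$$
So upper bounds for the Minty sets also hold for the Stampacchia sets. In the scalar case without parameter we omit the subscripts.

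**Lemma 3.1.** *Suppose that $r>0$ and $\|m_{p,\lambda}(z)-m_{p,\lambda}(b)\|\le\sigma$ for all $z\in B(b,r)$. If $2(1+L\|\lambda\|)\delta\le r$, then*
$$T^M_{p,\lambda}(b;\delta,\epsilon)\subset B\big(m_{p,\lambda}(b),\,3\sigma+2\epsilon/r\big).$$

*Proof.* Let $u$ belong to the left side, with corresponding $p'$ and $b'$, and put $a=\|u-m_{p,\lambda}(b)\|$. Choose a unit functional $w$ with $\langle w,u-m_{p,\lambda}(b)\rangle=a$, and let $x=m_{p,\lambda}(b+rw)$. Testing the inequality for $x$ at $u$, and that for $u$ at $x$, we obtain
$$r\langle w,u-x\rangle\le\langle\lambda A(p,x)-b,u-x\rangle\le\epsilon+(1+L\|\lambda\|)\delta\|u-x\|.$$
Hence $r(a-\sigma)\le\epsilon+\frac r2(a+\sigma)$, which is the assertion. ■

At a prescribed accuracy there is no loss in the exponents.

**Theorem 3.3.** *Assume* (H). *Let $p\in P$, $\lambda\in\Lambda$, $\rho>0$, $s\in(0,1]$ and $D=\operatorname{diam}K$. There is $b\in X^*$ with $\|b\|\le\rho$ such that*
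$$\operatorname{diam}T^M_{p,\lambda}(b;\delta,\epsilon)\le(6c_0+4)Ds$$
*whenever $2(1+L\|\lambda\|)\delta\le\rho s^{2q-1}$ and $\epsilon\le\rho Ds^{2q}$.*

*Proof.* Apply Theorem 3.1 to $m_{p,\lambda}$ on $B(0,\rho)$ with $r=\rho s^{2q-1}$. Then use Lemma 3.1 with $\sigma=c_0Ds$. ■

To treat many problems with one perturbation, we shall add their solution maps. The next lemma recovers the summands from the sum.

**Lemma 3.2.** *Let $m:X^*\to X$ be monotone with bounded range, and let $0<\gamma\le1/3$. If*
$$\langle z-b,m(z)-m(b)\rangle\le H\|z-b\|^{1+\gamma},\quad\forall z\in X^*,$$
*then $\|m(z)-m(b)\|\le4H\|z-b\|^\gamma$ for all $z\in X^*$.*

*Proof.* We may assume $b=0$ and $m(0)=0$. Put $\omega(r)=\sup_{\|z\|\le r}\|m(z)\|$. Given $\|z\|\le r$, let $z'=8rw$, where $w$ is a unit functional norming $m(z)$. Then
$$7r\|m(z)\|\le\langle z'-z,m(z)\rangle\le\langle z'-z,m(z')\rangle\le H(8r)^{1+\gamma}+r\,\omega(8r).$$
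As $8^\gamma\le2$, this gives $7\omega(r)\le16Hr^\gamma+\omega(8r)$. Since $\omega$ is bounded, iteration yields
$$\omega(r)\le\tfrac{16}7Hr^\gamma\sum_{k\ge0}(2/7)^k\le4Hr^\gamma.\qquad■$$

**Theorem 3.4.** *Assume* (H). *Let $\Lambda_0\subset\Lambda$ be countable, and let $Q\subset P$ be a countable union of sets of upper box dimension at most $\nu$, where $0\le\nu<\alpha$. Then there is a dense set of $b\in X^*$ with the following property. For all $p\in Q$, $\lambda\in\Lambda_0$ and $\beta\in(0,\alpha-\nu)$ there is a constant $c$ such that*
$$\operatorname{diam}T^M_{p,\lambda}(b;\delta,\epsilon)\le c\big(\delta^\beta+\epsilon^{\beta/(1+\beta)}\big),\quad\forall\delta,\epsilon\ge0. \tag{3}$$
*In particular, if $Q$ is countable, every exponent below $1/(2q-1)$ is admissible for $\delta$, and every exponent below $1/(2q)$ for $\epsilon$.*

*Proof.* Cover $Q\times\Lambda_0$ by sets $Q_i\times\{\lambda_i\}$, $i\ge1$, where $Q_i\neq\emptyset$ has $2^{-j}$-nets $N_{ij}$ as in Definition 2.4. The mapping
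$$M=\sum_{i,j\ge1}\frac{1}{2^{i}j^{2}|N_{ij}|}\sum_{p'\in N_{ij}}m_{p',\lambda_i}$$
is monotone on $X^*$ and has bounded range. By Theorem 3.2 there is a dense set of $b$ such that
$$\|M(z)-M(b)\|\le c_\gamma\|z-b\|^\gamma\quad\text{for all } z\in X^*,\ \gamma\in(0,\alpha).$$

Fix such a $b$. Let $p\in Q_i$, $\lambda=\lambda_i$ and $\beta\in(0,\alpha-\nu)$. Choose $\nu'>\nu$ with $\gamma:=\beta+\nu'<\alpha$. Each summand of $M$ makes a nonnegative contribution to $\langle z-b,M(z)-M(b)\rangle$, and $j^2|N_{ij}|=O(2^{j\nu'})$. Hence Lemma 3.2 gives a constant $c_1$ such that
$$\|m_{p',\lambda}(z)-m_{p',\lambda}(b)\|\le c_12^{j\nu'}\|z-b\|^\gamma \tag{4}$$
for all $j\ge1$, $p'\in N_{ij}$ and $z\in X^*$.

Let $t\in(0,1)$ and $t\ge\delta$. Choose $j$ with $2^{-j}\le t<2^{1-j}$, and $p'\in N_{ij}$ with $d(p,p')\le t$. Then
$$T^M_{p,\lambda}(b;\delta,\epsilon)\subset T^M_{p',\lambda}(b;2t,\epsilon).$$
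Apply Lemma 3.1 at $p'$ with $r=4(1+L\|\lambda\|)t$. By (4),
$$\operatorname{diam}T^M_{p,\lambda}(b;\delta,\epsilon)\le c_2(t^\beta+\epsilon/t),$$
where $c_2$ does not depend on $t,\delta,\epsilon$.

If $t=\max\{\delta,\epsilon^{1/(1+\beta)}\}$ lies in $(0,1)$, this choice gives (3). If this maximum is zero, let $t\to0$. If it is at least $1$, (3) follows from the boundedness of $K$. ■

**Remark 3.1.** In the scalar case, if $P$ has upper box dimension less than $\alpha$, we may take $Q=P$. Then (3) shows that the families $\{\mathrm{VVI}(p,b):p\in P\}$ and $\{\mathrm{MVVI}(p,b):p\in P\}$ are parametrically well-posed in the sense of [7]. In the vector case, (3) controls the part of the solution set belonging to each $\lambda\in\Lambda_0$. It makes no assertion about the union over all $\lambda\in\Lambda$.

## 4. SHARPNESS OF THE HÖLDER EXPONENTS

In this section we construct scalar problems without parameter. They give vector examples for every $(Y,C)$, on replacing $Au$ by the operator $v\mapsto\langle Au,v\rangle e$.

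The construction is modelled on Wald's game in which the larger number wins. A *tournament* on a set $I$ is a relation $\succ$ such that $i\not\succ i$, and for $i\ne j$ exactly one of $i\succ j$ and $j\succ i$ holds. For a finite or countable tournament, define $A_I:\ell_q(I)\to\ell_{q'}(I)$ by
$$(A_Ix)_i=\Big(|x_i|^q+\sum_{j\succ i}|x_j|^q\Big)|x_i|^{q-2}x_i . \tag{5}$$
The unit vectors are denoted by $e_i$.

**Lemma 4.1.** *The operator $A_I$ is continuous, $\langle A_Ix,x\rangle\ge\frac12\|x\|_q^{2q}$, and*
$$\langle A_Ix-A_Iy,x-y\rangle\ge2^{1-2q}\sum_i|x_i-y_i|^{2q}. \tag{6}$$

*Proof.* The bracket in (5) defines a continuous map into $\ell_\infty(I)$, and the remaining factor a continuous map into $\ell_{q'}(I)$. So $A_I$ is continuous. Every summable family $(a_i)$ satisfies
$$\sum_ia_i\Big(\tfrac12a_i+\sum_{j\succ i}a_j\Big)=\tfrac12\Big(\sum_ia_i\Big)^2. \tag{7}$$
Taking $a_i=|x_i|^q$ gives the first inequality.

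Put $g_i(x)=\frac12|x_i|^q+\sum_{j\succ i}|x_j|^q\ge0$, so that
$$(A_Ix)_i=g_i(x)|x_i|^{q-2}x_i+\tfrac12|x_i|^{2q-2}x_i .$$
Let now $a_i=|x_i|^q-|y_i|^q$. By convexity,
$$|x_i|^{q-2}x_i(x_i-y_i)\ge a_i/q\ge|y_i|^{q-2}y_i(x_i-y_i).$$
Hence the terms containing $g_i$ contribute at least $q^{-1}\sum_i(g_i(x)-g_i(y))a_i$ to the left side of (6). This is nonnegative by (7). For the other terms, use the elementary inequality
$$(|s|^{2q-2}s-|t|^{2q-2}t)(s-t)\ge2^{2-2q}|s-t|^{2q}.\qquad■$$

We shall also use the estimate
$$rs-2^{1-2q}s^{2q}\le2r^{1+\alpha},\qquad r,s\ge0. \tag{8}$$
It holds because the left side is positive only when $s<2r^\alpha$.

**Theorem 4.1.** *Let $K=X=\ell_q$ and*
$$(Ax)_i=|x_i|^{q-2}x_i\sum_{j\ge i}|x_j|^q .$$
*Then $A$ is a continuous monotone bijection onto $X^*$, and for every $b\in X^*$ and all $\delta,\epsilon>0$,*
$$\operatorname{diam}T^S(b;\delta,0)\ge\delta^{1/(2q-1)},\qquad\operatorname{diam}T^M(b;0,\epsilon)\ge(\epsilon/2)^{1/(2q)}.$$
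*The same estimates hold for $K=B(0,2)$ when $\|b\|,\delta,\epsilon\le1$.*

*Proof.* The operator $A$ is (5) for the tournament $(\mathbb N,>)$. It is bijective by Lemmas 4.1 and 2.2. Let $u=A^{-1}b$ and $u^n=A^{-1}(b+\delta e_n)$. Then
$$|b_n+\delta|=|(Au^n)_n|\le\Big(\sum_{j\ge n}|u^n_j|^q\Big)^{(2q-1)/q}.$$
Since $b_n$ and the tails of $u$ tend to zero, $\liminf_n\|u^n-u\|\ge\delta^\alpha$. This proves the first estimate.

For $v\in X$, (6) and (8) give
$$\langle Av-b,u^n-v\rangle=\delta(u^n_n-v_n)-\langle Av-Au^n,v-u^n\rangle\le2\delta^{1+\alpha}.$$
Thus $u,u^n\in T^M(b;0,2\delta^{1+\alpha})$, which proves the second estimate.

Finally, $\|x\|\le(2\|Ax\|)^\alpha$ by Lemma 4.1. So $u,u^n\in B(0,2)$ when $\|b\|,\delta\le1$. ■

This example depends on the absence of a largest integer. To transfer it to other spaces we need a finite-dimensional version, and for this we use the following result.

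**Lemma 4.2.** Erdős [5]. *For every $k$ there is a finite tournament $I$ in which, for each $S\subset I$ with $|S|\le k$, some $i\notin S$ satisfies $i\succ j$ for all $j\in S$.*

**Lemma 4.3.** *For all $R,\theta>0$ there are $n$ and a continuous monotone mapping $G:\ell_{q'}^n\to\ell_q^n$ with $\|G\zeta\|\le(2\|\zeta\|)^\alpha$ and with the following property. If $\|\zeta\|\le R$, there is an index $i$ such that for all $r\ge4\theta$,*

(i) $\langle e_i,G(\zeta+re_i)-G\zeta\rangle\ge r^\alpha/2$;

(ii) $\langle\xi-\zeta,G(\zeta+re_i)-G\xi\rangle\le2r^{1+\alpha}$ *for all* $\xi\in\ell_{q'}^n$.

*Proof.* Take $I=\{1,\dots,n\}$ from Lemma 4.2 with $k\ge(R/\theta)^{q'}$. The operator $A_I+\theta\,\partial\|\cdot\|_1$ is maximal monotone and coercive, hence onto [19]. Let $G$ be its inverse. By (6), $G$ is single-valued and
$$\langle\xi-\xi',G\xi-G\xi'\rangle\ge2^{1-2q}\sum_j|(G\xi)_j-(G\xi')_j|^{2q}. \tag{9}$$
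In particular $G$ is continuous and monotone. The growth bound follows from $\langle\zeta,G\zeta\rangle\ge\frac12\|G\zeta\|^{2q}$. Since $(A_Ix)_j$ has the sign of $x_j$, we also have
$$(G\xi)_j\ne0\iff|\xi_j|>\theta .$$

Let $\|\zeta\|\le R$. The set $S=\{j:|\zeta_j|>\theta\}$ has at most $k$ elements. Choose $i\notin S$ as in Lemma 4.2. Then $(G\zeta)_i=0$.

The vector $x=G(\zeta+re_i)$ is supported in $S\cup\{i\}$, and $x_i>0$ because $\zeta_i+r>\theta$. No $j$ in its support satisfies $j\succ i$. Therefore
$$x_i^{2q-1}=\zeta_i+r-\theta\ge r/2,$$
and (i) follows. Finally,
$$\langle\xi-\zeta,x-G\xi\rangle=r\big(x_i-(G\xi)_i\big)-\langle\xi-\zeta-re_i,G\xi-x\rangle ,$$
so (ii) follows from (9) and (8). ■

The reflexive space $X$ has an equivalent norm which is locally uniformly rotund together with its dual norm [3]. Let $J:X^*\to X$ be the corresponding duality mapping. It is single-valued, continuous and strictly monotone, and $\langle z,Jz\rangle\ge c\|z\|^2$ for some $c>0$.

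**Lemma 4.4.** *If $G:X^*\to X$ is continuous and monotone, then $M=J+G$ is bijective, and $A=M^{-1}$ is monotone and hemicontinuous.*

*Proof.* The mapping $M$ is continuous, strictly monotone and coercive. It is therefore bijective by Lemma 2.2, and its inverse is monotone.

Let $x_n\to x$. By coercivity $(Ax_n)$ is bounded. Each of its weak cluster points $z$ satisfies $\langle z-z',x-Mz'\rangle\ge0$ for all $z'$. Taking $z'=z+tw$ with $w\in X^*$ arbitrary and letting $t\downarrow0$, we get $x=Mz$. Thus $Ax_n\to Ax$ weakly. ■

**Theorem 4.2.** *Let the reflexive space $X$ contain $\ell_q^n$ uniformly, and let $\eta(t)\to0$ as $t\downarrow0$. There is a monotone hemicontinuous bijection $A:X\to X^*$ with continuous inverse and with the following property. For every $b\in X^*$ and every closed convex $K$ with $A^{-1}b\in\operatorname{int}K$,*
$$\operatorname{diam}T^S(b;t,0)\ge\eta(t)\,t^{1/(2q-1)},\qquad\operatorname{diam}T^M(b;0,t)\ge\eta(t)\,t^{1/(2q)}$$
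*for all sufficiently small $t>0$.*

*Proof.* Choose $1\ge t_1>t_2>\dots\to0$ such that $\eta\le2^{-j-2}$ on $(0,t_j]$. Let $G_j$ and $n_j$ be given by Lemma 4.3 for $R=j$ and $\theta=\theta_j:=t_{j+1}/8$. Let $U_j:\ell_q^{n_j}\to X$ be as in Definition 2.3. Put
$$M=J+\sum_{j\ge1}2^{-j}U_jG_jU_j^*,\qquad A=M^{-1}.$$
The series converges uniformly on bounded sets, so Lemma 4.4 applies.

Fix $b$ and $K$. Let $t\in(t_{j+1},t_j]$ with $j\ge2\|b\|$. Then $\zeta=U_j^*b$ has norm at most $j$. Let $i$ be the corresponding index from Lemma 4.3.

By the Hahn–Banach theorem there is $w\in X^*$ with $\|w\|\le1$ and $U_j^*w=e_i$. All summands of $M$ are monotone, so Lemma 4.3(i) gives
$$\|M(b+tw)-Mb\|\ge\langle w,M(b+tw)-Mb\rangle\ge2^{-j-1}t^\alpha .$$
For small $t$ the points $M(b+tw)$ and $Mb$ lie in $K$, hence in $T^S(b;t,0)$. This proves the first estimate.

For the second, let $r=(t/2)^{1/(1+\alpha)}$, so that $4\theta_j\le t/2\le r\le1$. Put
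$$u=Mb+2^{-j}U_j\big(G_j(\zeta+re_i)-G_j\zeta\big).$$
By the growth bound for $G_j$, we have $u\in K$ when $j$ is large. By Lemma 4.3(i),
$$\|u-Mb\|\ge2^{-j-1}r^\alpha\ge2^{-j-2}t^{1/(2q)}.$$
Let $v\in K$ and $z=Av$. Expand $\langle Av-b,u-v\rangle=\langle z-b,u-Mz\rangle$ according to the definition of $M$. The terms coming from $J$ and from the indices other than $j$ are nonpositive, by monotonicity. By Lemma 4.3(ii), the remaining term satisfies
$$2^{-j}\langle U_j^*z-\zeta,\ G_j(\zeta+re_i)-G_jU_j^*z\rangle\le2r^{1+\alpha}=t.$$
Hence $u$ and $Mb$ both lie in $T^M(b;0,t)$. ■

Without superreflexivity there is no rate at all. This follows from the same summation and a standard use of trees.

**Theorem 4.3.** *Let $X$ be reflexive but not superreflexive, and let $\eta(t)\to0$ as $t\downarrow0$. There is a monotone hemicontinuous bijection $A:X\to X^*$ with continuous inverse such that, whenever $A^{-1}b\in\operatorname{int}K$, we have $\operatorname{diam}T^S(b;t,0)\ge\eta(t)$ for all sufficiently small $t>0$.*

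*Proof.* By [9] there is $\tau>0$ such that the unit ball of $X$ contains dyadic trees $(x_\sigma)_{|\sigma|\le n}$ of every height $n$, with
$$x_\sigma=\tfrac12(x_{\sigma0}+x_{\sigma1}),\qquad\|x_{\sigma0}-x_\sigma\|\ge\tau .$$
Given $R,\theta>0$, take $n>2R/\theta$ and put $f(z)=\max_\sigma(\langle z,x_\sigma\rangle-\theta|\sigma|)$.

If $\|b\|\le R$, the maximum defining $f(b)$ is attained at some $\sigma$ with $|\sigma|<n$. One successor $x_\sigma+y$ of $x_\sigma$ satisfies $\langle b,y\rangle\ge0$. Let $w$ be a unit functional norming $y$. Using this successor at $b+tw$, and $x_\sigma$ at $b-tw$, we find
$$f(b+tw)+f(b-tw)-2f(b)\ge\tau t-\theta .$$

Replacing the maximum by a suitable logarithm of a sum of exponentials, we obtain a smooth convex function $g$ with $f\le g\le f+\theta$ and $\|g'\|\le1$. By convexity,
$$\langle w,g'(b+tw)-g'(b-tw)\rangle\ge\tau-3\theta/t\ge\tau/2\quad\text{for }t\ge6\theta/\tau .$$

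Choose $t_j\downarrow0$ with $\eta\le2^{-j-1}\tau$ on $(0,t_j]$. Let $g_j$ correspond to $R=j$ and $\theta=\tau t_{j+1}/6$. Put $M=J+\sum_j2^{-j}g_j'$ and $A=M^{-1}$. For $j\ge\|b\|$ and $t\in(t_{j+1},t_j]$, monotonicity of the summands gives
$$\operatorname{diam}M(B(b,t))\ge2^{-j-1}\tau\ge\eta(t).$$
For small $t$ this set lies in $K$, hence in $T^S(b;t,0)$. ■

We can now identify the critical exponents.

**Definition 4.1.** Let $h_1(X)$ be the supremum of all $\beta\ge0$ with the following property. For every nonempty bounded closed convex $K\subset X$ and every monotone hemicontinuous $A:K\to X^*$, there is a dense set of $b\in X^*$ for which
$$\operatorname{diam}T^S(b;t,0)=O(t^\beta)\quad\text{as }t\downarrow0 .$$
Define $h_2(X)$ in the same way, with $T^M(b;0,t)$ in place of $T^S(b;t,0)$.

Both numbers are unchanged by equivalent renorming.

**Theorem 4.4.** *Let $X$ be infinite-dimensional and reflexive. Then $h_1(X)>0$ if and only if $X$ is superreflexive. In that case let $q_0$ be the infimum of the cotypes of $X$, and let $q_1$ be the infimum of those $q$ for which $X$ has an equivalent $q$-uniformly convex norm. Then*
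$$\frac1{2q_1-1}\le h_1(X)\le\frac1{2q_0-1}\le\frac13,\qquad\frac1{2q_1}\le h_2(X)\le\frac1{2q_0}\le\frac14 .$$
*If $X$ is a UMD space or a superreflexive Banach lattice, then*
$$h_1(X)=\frac1{2q_0-1},\qquad h_2(X)=\frac1{2q_0}.$$
*In particular, for $X=L^s$ or $\ell_s$ with $1<s<\infty$ these equalities hold with $q_0=\max\{2,s\}$. For Hilbert spaces, $h_1=1/3$ and $h_2=1/4$.*

*Proof.* If $X$ is superreflexive, then $q_1<\infty$ by Pisier's theorem [15]. The lower bounds follow from Theorem 3.4 with $P$ a single point.

By the Maurey–Pisier theorem [13], $X$ then contains $\ell_{q_0}^n$ uniformly. Apply Theorem 4.2 with $\eta(t)=1/(1+|\log t|)$ and $K=B(A^{-1}0,1)$. Its estimates hold for all $b$ in a neighbourhood of $0$, which gives the upper bounds. In the same way, Theorem 4.3 gives $h_1(X)=0$ when $X$ is not superreflexive.

Finally, it is known that $q_0=q_1$ for UMD spaces [16] and for superreflexive Banach lattices [12, Section 1.f]. ■

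**Remark 4.1.** Suppose that $A$ is the derivative of a continuous convex function and $K$ is bounded. The solution map is then the subdifferential of a continuous convex function on $X^*$. If $X$ is $q$-uniformly convex, [1] and Lemma 3.1 give, for a dense set of $b$,
$$\operatorname{diam}T^M(b;\delta,\epsilon)=O\big(\delta^{1/(q-1)}+\epsilon^{1/q}\big).$$
In the spaces for which Theorem 4.4 gives equalities, passing from convex optimization to monotone variational inequalities therefore replaces $q$ by $2q$ in both exponents.

**Remark 4.2.** Theorem 4.1 shows that Theorems 3.1 and 3.3 are optimal up to constant factors. We do not know whether the last factor in (2) can be removed, nor whether the loss $\nu$ in Theorem 3.4 is optimal when $\nu>0$.
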